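# Symmetrization without Underfitting: Efficient Training under Instance-Dependent Label Noise with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric loss functions are insensitive to uniform label noise, but they tend to underfit, and the convex ones are affine. We show that on separable data this conflict disappears when the number $C$ of classes is large. We construct a new symmetrization of the cross-entropy with which stochastic gradient descent learns a linear classifier to arbitrarily small clean error in polynomial time. The input distribution is arbitrary, and the unknown noise rate may vary arbitrarily with the input. Besides a margin, it is enough that the top score of the target lead by a fraction $8/C$ of the range of its scores. If the coefficients of the loss may be recomputed from the current scores, we determine the exact threshold on this fraction. It is the supremum of the fractions at which a line can cross all $C$ decision regions, and it has order $C^{-2}$. Depth overcomes this threshold. For every fixed $\delta>0$, a residual network trained with the normalized unhinged loss learns in polynomial time whenever the classes are pairwise separable with margin $\gamma$ and $C\ge\max\{3,\gamma^{-\delta}\}$. With two classes, the same learning problem is known to be superpolynomially hard for statistical query algorithms.

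## 1 Introduction

Classifiers are routinely trained on hundreds or thousands of classes, with labels that are often wrong. An annotator who does not recognize an input may simply guess, and some inputs invite more guessing than others. A standard protection is a *symmetric* loss function, for which $\sum_{k=1}^C L(z,k)$ does not depend on the score vector $z$ (Ghosh et al., 2015, 2017). A uniformly guessed label then adds only a constant to the risk.

This protection has a cost. Symmetric losses underfit in practice, and convex optimization offers little help. Lemire Paquin et al. (2026) showed that their symmetrization reduces the cross-entropy (CE) to the linear multi-class unhinged loss, and that this is essentially the only convex symmetric loss. Their remedy interpolates between the unhinged loss and the mean absolute error, and is supported by experiments. It remains to decide whether a symmetric loss can provably be trained to fit what the CE fits on clean data.

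For two classes, statistical query lower bounds stand in the way. We show that the answer is positive when there are many classes. Our main contributions are the following:

i) We give a symmetrization that preserves the inequality on which the analysis of convex gradient descent rests (section 4). With the symmetrized CE, stochastic gradient descent (SGD) learns every linear classifier with relative margin $8/C$ in polynomial time, under any instance-dependent rate of uniform noise bounded away from one.

ii) We find the exact relative margin $\theta_C$ above which a symmetric update rule with this property exists, and prove that $(C-1)^{-2}\le\theta_C<22\,C^{-2}$ (section 5). Below it, there is one noise-free problem on which population training with every symmetric rule has accuracy at most $2/C$.

iii) We show that a residual network trained with the normalized unhinged loss reaches the Bayes error, up to any $\epsilon$, in polynomial time as soon as $C$ is any fixed power of the inverse margin (section 6).

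All proofs are in Appendix A.

## 2 Related work

Ghosh et al. (2017) call our noise model simple non-uniform noise. They show that global minimizers of a symmetric risk tolerate it when the optimal clean risk is zero, but do not show how to find such a minimizer. The unhinged loss (van Rooyen et al., 2015) is easy to minimize, but its minimizer can be no better than chance on separable data (Long and Servedio, 2022). Zhang and Sabuncu (2018) and Ma et al. (2020) document underfitting and design losses that reduce it empirically. The closest work to ours is Lemire Paquin et al. (2026). Section 4 generalizes their symmetrization, and section 6 uses their symmetrized cosine loss.

Efficient methods exist when the noise is described by a known invertible transition matrix (Louche and Ralaivola, 2015; Patrini et al., 2017). For other matrices, Diakonikolas et al. (2025) prove superpolynomial statistical query lower bounds. Recent robust multi-class algorithms assume Gaussian or concentrated inputs (Diakonikolas et al., 2026; Adhikari and Zeng, 2026). Agnostic kernel methods need no such assumption, but their cost is exponential in the inverse margin (Shalev-Shwartz et al., 2011).

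For $C=2$ our model is Massart noise. One can efficiently reach a noisy error close to the largest flip probability (Diakonikolas et al., 2019). Reaching the Bayes error is superpolynomially hard for statistical query algorithms, even with an inverse polynomial margin (Chen et al., 2020; Diakonikolas et al., 2022). Moreover, gradients of binary symmetric losses are correlational queries, which cannot efficiently learn conjunctions from clean labels under all distributions (Feldman, 2011). To our knowledge, ours are the first polynomial-time, distribution-free guarantees of Bayes optimality for linear classifiers in this noise model with a small margin.

We use several known tools. Our notion of faithfulness is related to weak quasi-convexity (Hardt et al., 2018), and we combine it with the regret bound of Zinkevich (2003). Soft ranks come from learning to rank (Qin et al., 2010). The bound on $\theta_C$ counts the vertices of a convex polygon in the spirit of Jarník (1926). Section 6 grows a network by functional gradient steps (Nitanda and Suzuki, 2018), with the usual non-convex SGD analysis (Ghadimi and Lan, 2013). It also uses the polynomials of Newman (1964), whose application to intersections of halfspaces is due to Beigel et al. (1995) and was developed by Klivans and Servedio (2008) and Beygelzimer et al. (2019).

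## 3 Assumptions on the data and on the loss functions

Throughout, $C\ge3$ and $\gamma,\theta,\kappa,\epsilon\in(0,1]$. An input $x$ is drawn from an arbitrary distribution on the unit ball of $\mathbb R^d$ and has clean label $f(x)$. With probability $p(x)$, the label is redrawn uniformly from $\{1,\dots,C\}$. The learner sees only $x$ and the resulting label $\tilde y$. The function $p$ is unknown, and we assume only that $p(x)\le1-\kappa$.

The *clean error* of a classifier $h$ is $\Pr(h(x)\ne f(x))$. Its noisy error exceeds the Bayes error by $\mathbb E[(1-p(x))\mathbf 1\{h(x)\neq f(x)\}]$, so a small clean error implies near Bayes optimality. Write
$$\operatorname{gap}(z,y)=z_y-\max_{k\ne y}z_k,\qquad \operatorname{rng}(z)=\max_k z_k-\min_k z_k .$$

**Definition 3.1.** The data are *$(\gamma,\theta)$-separable* if some matrix $W^*$ with rows of norm at most $1$ satisfies, almost surely,
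$$\operatorname{gap}(W^*x,f(x))\ge\max\{\gamma,\ \theta\operatorname{rng}(W^*x)\}.$$

We call $\gamma$ the margin and $\theta$ the relative margin. Data with margin $\gamma$ always have relative margin $\gamma/2$, and may have a much larger one.

An *update rule* is a measurable map $g(z,y)\in\mathbb R^C$. It is *symmetric* if $\sum_y g(z,y)=0$ for all $z$. The gradient of a symmetric loss is an example. In general, a symmetric rule is the gradient of a linear symmetric loss whose coefficients are computed from the current scores and then frozen. Every symmetric rule satisfies
$$\mathbb E[g(z,\tilde y)\mid x]=(1-p(x))\,g(z,f(x)).\tag{1}$$

Fix $B\ge1$ and let $Z_B=[-B,B]^C$. A *base loss* is a loss $L$, convex and differentiable in $z$, together with a constant $A$ such that $|L|\le A$ and $B\|\nabla L\|_1\le A$ on $Z_B$. For the CE we can take $A=2B+\log C$.

**Definition 3.2.** A vector $z^*\in Z_B$ is a *$\theta$-target* for $y$ if $\operatorname{gap}(z^*,y)\ge\max\{1,\theta\operatorname{rng}(z^*)\}$. A rule $g$ is *$\theta$-faithful* to $L$ if
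$$g(z,y)\cdot(z-z^*)\ \ge\ L(z,y)-L(z^*,y)$$
for all $z\in Z_B$, all $y$ and all $\theta$-targets $z^*$ for $y$.

This is the convexity inequality for $L$, required only toward score vectors that classify $y$ with a margin. We train a linear model by
$$W_1=0,\qquad W_{t+1}=\Pi\big(W_t-\eta\,g(W_tx_t,\tilde y_t)\,x_t^{\top}\big),\tag{2}$$
where the examples are independent and $\Pi$ projects each row onto the ball of radius $B$. In the *population iteration*, the update is replaced by its expectation.

**Proposition 3.3.** *Let the data be $(\gamma,\theta)$-separable and let $B=\gamma^{-1}\log(2C/(\kappa\epsilon))$. Let $g$ be symmetric and $\theta$-faithful to the CE, with $\|g\|_2\le G$ on $Z_B$. Take*
$$T\ge\frac{4CB^2G^2}{\kappa^2\epsilon^2},\qquad \eta=\frac{B\sqrt C}{G\sqrt T}.$$
*Then the average of $W_1,\dots,W_T$ has expected clean CE risk at most $\epsilon$, and expected clean error at most $\epsilon/\log2$. The same holds for the population iteration.*

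## 4 A faithful symmetrization of loss functions

Let $\Sigma(z)=\sum_kL(z,k)$. Lemire Paquin et al. (2026) subtract $\Sigma(z)/C$ from the loss of every label. Any weights $\lambda_y(z)$ summing to one would also give a symmetric loss. We put all the weight on labels whose score is nearly tied with another score. Such labels always exist, because two among $C$ standardized scores lie within $4/C$ of each other.

Let $\operatorname{sd}(z)$ be the standard deviation of the $C$ entries of $z$, and put
$$\tau=\frac8C,\qquad \sigma(z)=\sqrt{1+\operatorname{sd}(z)^2},\qquad u_{jk}(z)=\frac{z_j-z_k}{\tau\,\sigma(z)}.$$
With $\omega(u)=\max\{1-u^2,0\}$ and $\Omega(u)=\int_0^u\omega$, define
$$n_y=\sum_{k\ne y}\omega(u_{yk})^2,\qquad \lambda_y=\frac{n_y}{\sum_j n_j},\qquad S(z,y)=\sum_{k\ne y}\Omega(u_{ky}).$$
The function $S$ is a soft rank of the label. Our symmetrization is
$$L^\sharp(z,y)=L(z,y)-\lambda_y(z)\,\Sigma(z)+M\,S(z,y),\qquad M=84ABC^2.\tag{3}$$

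**Theorem 4.1.** *Let $C\ge32$ and let $L$ be a base loss. Then $L^\sharp$ is symmetric and continuously differentiable, and it is invariant to permutations of the classes if $L$ is. Its gradient is $(8/C)$-faithful to $L$ and satisfies $\|\nabla L^\sharp\|_1\le30ABC^4$ on $Z_B$.*

The idea is that moving toward a target never increases the soft rank of its label, and strictly decreases it when the label is in a near tie. These are exactly the labels that carry a share of $\Sigma$, and the decrease pays for that share.

**Corollary 4.2.** *Let $C\ge32$ and let the data be $(\gamma,8/C)$-separable. Projected SGD on the symmetrized CE (3), with iterate averaging, reaches expected clean error $\epsilon$ from $\tilde O(C^9\gamma^{-6}(\kappa\epsilon)^{-2})$ noisy examples. In particular, it learns every linear classifier with margin $\gamma\ge16/C$.*

The bound does not depend on $d$, so $x$ may be a kernel feature vector or the last hidden layer of a network.

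## 5 The exact threshold on the relative margin

### 5.1 Lines that cross every decision region

Consider the open convex cones
$$K_y(\theta)=\{z\in\mathbb R^C:\operatorname{gap}(z,y)>\theta\operatorname{rng}(z)\}.$$
Let $\theta_C$ be the supremum of the values of $\theta$ for which some line in $\mathbb R^C$ meets all of $K_1(\theta),\dots,K_C(\theta)$. With two classes there is such a line for every $\theta<1$. With more classes the threshold falls quickly.

**Proposition 5.1.** $(C-1)^{-2}\le\theta_C<22\,C^{-2}$.

### 5.2 Existence of faithful symmetric rules

**Theorem 5.2.**

*a) If $\theta>\theta_C$, every base loss has a symmetric $\theta$-faithful rule $g$ that is bounded on $Z_B$. If $\theta\ge44/C^2$, one can take $\|g\|_1\le18CA$ on $Z_B$, and $g$ is evaluated by solving a linear program of size polynomial in $C$.*

*b) If $\theta<\theta_C$, there are $\gamma>0$ and noise-free $(\gamma,\theta)$-separable data in $\mathbb R^2$ on which the population iteration has clean error at least $1-2/C$ at every step. This holds for every symmetric rule and all $\eta$ and $B$. Consequently, for large $B$, no bounded symmetric rule is $\theta$-faithful to the CE.*

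*c) If $\theta\le(C-1)^{-2}$, there are $\gamma>0$ and $(\gamma,\theta)$-separable data in $\mathbb R^2$, with $p\le1/2$, on which the population iteration has clean error at least $1/12$ at every step. This holds for every rule, symmetric or not.*

By a) and Proposition 3.3, linear classifiers with margin $\gamma$ are properly learnable from $\tilde O(C^3\gamma^{-4}(\kappa\epsilon)^{-2})$ examples once $C\ge10/\sqrt\gamma$. By c), giving up symmetry does not change the order of the threshold.

## 6 Combining the unhinged loss with depth

The obstruction in Theorem 5.2 concerns linear models. A deep model needs far fewer classes, and only a weaker form of separability.

**Definition 6.1.** The data have *pairwise margin $\gamma$* if there are linear forms $\ell_{jk}=-\ell_{kj}$, of norm at most $1$, such that almost surely $\ell_{f(x)k}(x)\ge\gamma$ for all $k\ne f(x)$.

A linear classifier with margin $2\gamma$ gives pairwise margin $\gamma$. Fix an integer $q\ge1$ such that
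$$C\ge3+\gamma^{-1/(2q)}\log(8/\gamma^2)\qquad\text{or}\qquad 4^q\ge1/\gamma.\tag{4}$$

### 6.1 The network

The scores lie on the sphere $\mathbb S=\{s\in\mathbb R^C:\sum_ks_k=0,\ \|s\|_2=1\}$. On $\mathbb S$ the unhinged loss is $-s_y$, which is the symmetrized cosine loss of Lemire Paquin et al. (2026).

For $s\in\mathbb S$, let $a$ and $b$ be the classes with the smallest and the largest score, and call the other classes *inner*. Put $\pi_k=(s_k-s_a)/(s_b-s_a)$. The prediction is the class with the largest absolute score: $\hat y(s)=b$ if $s_b\ge-s_a$, and $\hat y(s)=a$ otherwise.

For a triple of distinct classes $(i,m,j)$ with $s_m$ weakly between $s_i$ and $s_j$, let
$$J_{imj}(s)=(1-\rho)e_i+\rho\,e_j-e_m,\qquad \rho=\frac{s_m-s_i}{s_j-s_i},$$
with $0/0=0$. For all other triples, $J_{imj}(s)=0$. These vectors are orthogonal to $s$ and to the all-ones vector.

The *type* of $s$ records $a$, $b$, the first case below that applies, and the distinct inner classes selected in that case. All ties and free choices are resolved by index.

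- **Case 0.** If $4^q\ge1/\gamma$, select any inner class $m$.
- **Case 1.** If possible, select $m,j$ with $\pi_m\le\gamma^2\pi_j/8$.
- **Case 2.** If possible, select $m,j$ with $1-\pi_m\le\gamma^2(1-\pi_j)/8$.
- **Case 3.** Select $m,j$ with $\pi_m\le\pi_j$ that minimize $\dfrac{\pi_j(1-\pi_m)}{\pi_m(1-\pi_j)}$.

There are at most $3C^4$ types. Let $\Psi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes4q})$. A layer has one weight vector $\Theta_{c,\iota}$ for each type $c$ and each triple $\iota$. It maps $s$ to $(s+v)/\|s+v\|_2$, where
$$v=\Phi(x,s)\,\Theta:=\sum_\iota\big\langle\Theta_{\operatorname{type}(s),\iota},\Psi(x)\big\rangle\,J_\iota(s).$$

Training starts from a constant map $s_1(x)\in\mathbb S$. At step $t$ we draw one noisy example and obtain $s_{t+1}$ by appending a layer with weights
$$\Theta_t=\eta\,\Phi(x_t,s_t(x_t))^{\top}e_{\tilde y_t}.$$
This is one SGD step on the unhinged loss, started from zero weights. It can be computed with the kernel $\sum_{i=0}^{4q}(x\cdot x')^i$.

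### 6.2 The guarantee

The key fact is that a single direction in weight space never harms a clean example, and helps every misclassified one.

**Lemma 6.2.** *Assume pairwise margin $\gamma$ and (4). There is $\Theta^*$ with $\|\Theta^*\|\le\Lambda:=300\,C^3\gamma^{-4q-1}$ such that, for almost every $x$ and all $s\in\mathbb S$,*
$$\big(\Phi(x,s)\Theta^*\big)_{f(x)}\ \ge\ \mathbf 1\{\hat y(s)\ne f(x)\}.$$

**Theorem 6.3.** *Assume pairwise margin $\gamma$ and (4). Let $H=10qC^3$, $T=\lceil4H^2(\Lambda/(\kappa\epsilon))^4\rceil$ and $\eta=2/(H\sqrt T)$. For $t$ uniform in $\{1,\dots,T\}$, the classifier $\hat y(s_t(x))$ has expected clean error at most $\epsilon$. Training takes $O(T^2(C^3+d+q))$ arithmetic operations and comparisons.*

**Corollary 6.4.** *Fix $\delta>0$. Data with pairwise margin $\gamma$ and $C\ge\max\{3,\gamma^{-\delta}\}$ classes can be learned to expected clean error $\epsilon$ in time polynomial in $d$, $C$, $1/\gamma$, $1/\kappa$ and $1/\epsilon$. For every $C\ge3$, the time is at most $\gamma^{-O(\log(2/\gamma))}\operatorname{poly}(d,C,1/\kappa,1/\epsilon)$.*

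## 7 Discussion of results

None of the algorithms estimates the noise rate. By (1), the noise only reweights the clean examples, and our inequalities hold for each example separately. The number of classes enters through the pigeonhole principle, since many scores cannot all be well separated.

The results have limits. They concern separable data and fresh examples, so they do not address memorization over many epochs. The polynomial exponents are large, and we have not tested the methods experimentally. Parts b) and c) of Theorem 5.2 concern the population iteration started at zero, and are not computational lower bounds.

Two questions remain open. Between relative margins $\theta_C$ and $8/C$, we do not know whether the faithful rule can be the gradient of one fixed smooth loss. For a constant number of classes $C\ge3$, we do not know whether quasi-polynomial time can be improved to polynomial time.

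## 8 Conclusion

A convex symmetric loss must be affine, but training needs the convexity inequality only toward the target. With many classes, this weaker requirement is compatible with symmetry, and a line crossing all decision regions is the exact obstruction for update rules. With depth, any fixed power of the inverse margin is a sufficient number of classes for efficient Bayes-optimal learning under instance-dependent uniform noise.

## A Proofs

**Proof of Proposition 3.3:** Let $L$ be the CE and let $R(W)=\mathbb E\,L(Wx,f(x))$. Put $U=BW^*$. Since $B\gamma\ge1$, the vector $Ux$ is a $\theta$-target for $f(x)$. Moreover,
$$L(Ux,f(x))\le Ce^{-B\gamma}=\kappa\epsilon/2.$$

Write $g_t=g(W_tx_t,\tilde y_t)$. The projection $\Pi$ is non-expansive and fixes $U$, so
$$\|W_{t+1}-U\|_F^2\le\|W_t-U\|_F^2-2\eta\,g_t\cdot(W_tx_t-Ux_t)+\eta^2G^2.$$
Summing and using $\|U\|_F^2\le CB^2$ gives
$$\sum_{t=1}^Tg_t\cdot(W_tx_t-Ux_t)\le BG\sqrt{CT}.$$
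By (1) and faithfulness, the expectation of term $t$ given $W_t$ is at least
$$\mathbb E_x\Big[(1-p(x))\big(L(W_tx,f(x))-L(Ux,f(x))\big)\Big]\ge\kappa R(W_t)-\kappa\epsilon/2.$$
Hence $\frac1T\sum_t\mathbb E R(W_t)\le\epsilon/2+BG\sqrt{C/T}/\kappa\le\epsilon$. The claims follow because $R$ is convex and the CE is at least $\log2$ on a misclassified example. The expected update also has norm at most $G$, so the same proof covers the population iteration. $\blacksquare$

**Proof of Theorem 4.1:** Let $N=\sum_jn_j$, and let $h$ be the smallest distance between two entries of $z$. Comparing the sorted entries with an arithmetic progression gives
$$\operatorname{sd}(z)^2=\frac1{2C^2}\sum_{j,k}(z_j-z_k)^2\ge\frac{h^2(C^2-1)}{12}\ge\frac{h^2C^2}{16}.$$
Thus some pair has $|u_{jk}|\le1/2$, and $N\ge2(3/4)^2>1$. The functions $\omega^2$, $\Omega$ and $L$ are continuously differentiable, so $L^\sharp$ is too. Symmetry holds because $\sum_y\lambda_y=1$ and $\Omega$ is odd. Invariance to permutations is clear from the definition.

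Fix $z\in Z_B$ and $y$. Write $D_v$ for the derivative in direction $v$, and put
$$\mu_y=\sum_{k\ne y}\omega(u_{yk}),\qquad\text{so that}\qquad \lambda_y\le n_y\le\mu_y.$$
By Cauchy–Schwarz, $|D_v\sigma|\le\operatorname{sd}(v)$. Also $D_z\sigma=\sigma-1/\sigma$. Therefore
$$D_vu_{jk}=\frac{v_j-v_k}{\tau\sigma}-u_{jk}\frac{D_v\sigma}{\sigma},\qquad D_zu_{jk}=\frac{u_{jk}}{\sigma^2}.\tag{5}$$

*The soft rank.* Let $z^*$ be a $\tau$-target for $y$. Put $\Gamma=\operatorname{gap}(z^*,y)\ge1$ and $\Delta=z^*-z$. We have $\operatorname{sd}(z^*)\le\operatorname{rng}(z^*)/2\le\Gamma/(2\tau)$. Since $\tau\le1/4$, we also have $1\le\Gamma/(4\tau)$. Whenever $|u_{yk}|\le1$, equation (5) gives
$$D_\Delta u_{yk}\ge\frac1\sigma\Big(\frac\Gamma\tau-\operatorname{sd}(z^*)-1\Big)\ge\frac1{4\tau\sigma}.$$
Since $\omega$ vanishes outside $[-1,1]$,
$$-D_\Delta S(z,y)=\sum_{k\ne y}\omega(u_{yk})\,D_\Delta u_{yk}\ge\frac{\mu_y}{4\tau\sigma}.\tag{6}$$

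*The subtracted term.* Let $\|v\|_\infty\le2B$. By (5), $|D_vu_{jk}|\le5B/(\tau\sigma)$ whenever $|u_{jk}|\le1$. As $|(\omega^2)'|\le4\omega$, we get $|D_vn_j|\le20B\mu_j/(\tau\sigma)$. By Cauchy–Schwarz, $\sum_j\mu_j\le C\sqrt N$. Using $N\ge1$,
$$|D_v\lambda_y|\le\frac{|D_vn_y|}N+\frac{n_y|D_vN|}{N^2}\le20B(C+1)\frac{\mu_y}{\tau\sigma}.$$
We also have $|\Sigma|\le CA$, $|D_v\Sigma|\le2CA$ and $\tau\sigma\le B$. Hence
$$|D_v(\lambda_y\Sigma)|\le ABC(20C+22)\frac{\mu_y}{\tau\sigma}\le21ABC^2\frac{\mu_y}{\tau\sigma}.\tag{7}$$

*Faithfulness.* Apply (7) with $v=\Delta$ and combine it with (6). Since $M/4=21ABC^2$,
$$\nabla L^\sharp(z,y)\cdot(z-z^*)\ge\nabla L(z,y)\cdot(z-z^*)\ge L(z,y)-L(z^*,y),$$
where the last step uses the convexity of $L$.

*The gradient bound.* We have $|D_vS|\le5B\mu_y/(\tau\sigma)$ and $\mu_y/(\tau\sigma)\le C^2/8$. For $\|v\|_\infty\le2B$ this gives
$$|D_vL^\sharp|\le2A+\frac{C^2}8\big(21ABC^2+5BM\big)\le60AB^2C^4.$$
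Dividing by $2B$ bounds $\|\nabla L^\sharp\|_1$. $\blacksquare$

**Proof of Corollary 4.2:** Apply Proposition 3.3 with accuracy $\epsilon\log2$, $G=30ABC^4$ and $A=2B+\log C$. For the last sentence, margin $\gamma$ implies relative margin $\gamma/2$. $\blacksquare$

**Proof of Proposition 5.1:** For the lower bound, take the line $z_k(s)=2ks-k^2$. At $s=y$ we have $z_y-z_k=(k-y)^2$. The gap is $1$ and the range is at most $(C-1)^2$.

For the upper bound, suppose that $\xi+s_yz\in K_y(\theta)$ for every $y$. Put $P_k=(\xi_k,z_k)$ and $w_y=(1,s_y)$. Then, for all $k\neq y$,
$$w_y\cdot(P_y-P_k)>\theta\max_{i,j}w_y\cdot(P_i-P_j).\tag{8}$$
So $P_1,\dots,P_C$ are the distinct vertices of a convex polygon, and $w_y$ is an outer normal at $P_y$. Condition (8) is preserved if we apply an invertible affine map to the points and the inverse transpose of its linear part to the normals. It is also preserved if we rescale each normal by a positive factor.

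We may therefore assume that the normals are unit vectors and that a triangle of maximal area on the vertices is equilateral with side $1$. The polygon then has width at least $\sqrt3/2$ in every direction. By maximality, it lies in the triangle of side $2$ whose edge midpoints are those three vertices. Its perimeter is thus at most $6$.

Number the vertices cyclically. The normals occur in the same cyclic order, so $\sum_y\|w_{y+1}-w_y\|\le2\pi$. Adding (8) for two consecutive vertices gives
$$\|w_{y+1}-w_y\|\,\|P_{y+1}-P_y\|\ge(w_{y+1}-w_y)\cdot(P_{y+1}-P_y)>\sqrt3\,\theta.$$
Take square roots, sum over $y$ and apply Cauchy–Schwarz. This yields $\sqrt3\,\theta\,C^2<12\pi$, and $12\pi/\sqrt3<22$. $\blacksquare$

**Proof of Theorem 5.2:**

*a)* Choose $\theta'$ with $\theta_C<\theta'<\theta$, and put $\beta=(\theta-\theta')/(4\theta)$. Fix $z$. The sets $U_y=K_y(\theta')+\mathbb Rz$ are nonempty open convex cones. They have no common point, because a common point $\xi$ would make $\xi+\mathbb Rz$ meet every $K_y(\theta')$.

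Thus $U_1\times\dots\times U_C$ misses the diagonal subspace of $(\mathbb R^C)^C$. By the separation theorem, some linear functional $(v_1,\dots,v_C)$ vanishes on the diagonal and is positive on the product. Letting all factors but one tend to $0$ shows that $v_y$ is nonnegative on $U_y$. Hence
$$\sum_yv_y=0,\qquad v_y\cdot z=0,\qquad v_y\cdot z'\ge0\ \text{ for all }z'\in K_y(\theta').\tag{9}$$
Rescale so that $\max_y\|v_y\|_1=1$, and let $m$ attain this maximum.

Let $z^*$ be a $\theta$-target for $y$. If $\|e\|_\infty<\beta$, then
$$\operatorname{gap}(z^*+e,y)-\theta'\operatorname{rng}(z^*+e)>(1-\theta'/\theta)\operatorname{gap}(z^*,y)-4\beta\ge0.$$
So $z^*+e\in K_y(\theta')$ for all such $e$, and (9) gives $v_y\cdot z^*\ge\beta\|v_y\|_1\ge\beta\,\mathbf 1\{y=m\}$. Define
$$g(z,y)=\nabla L(z,y)-\mathbf 1\{y=m\}\nabla\Sigma(z)-\frac{2CA}\beta\,v_y.$$
This rule is symmetric. For $z\in Z_B$ we have $|\nabla\Sigma(z)\cdot(z-z^*)|\le2CA$. Together with $v_y\cdot z=0$, this gives
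$$g(z,y)\cdot(z-z^*)\ge\nabla L(z,y)\cdot(z-z^*)\ge L(z,y)-L(z^*,y).$$
Also $\|g\|_1\le(C+1)A/B+2CA/\beta$. If $\theta\ge44/C^2$, Proposition 5.1 allows $\theta'=\theta/2$. Then $\beta=1/8$ and $\|g\|_1\le18CA$.

It remains to compute the vectors $v_y$. The cone $K_y(\theta')$ is the set on which all the functionals $e_y-e_k-\theta'(e_i-e_j)$, with $k\ne y$, are positive. By Farkas' lemma, the last condition in (9) says that $v_y$ is a nonnegative combination of these functionals. Require all the coefficients, over all $y$, to sum to one. This forces some $v_y\ne0$, since each functional is strictly positive on its cone. Then (9) is a feasible linear program with at most $C^4$ variables. A deterministic choice of solution makes $g$ measurable.

*b)* Take a line with $\xi+s_yz\in K_y(\theta)$ for all $y$, parametrized so that every $s_y$ lies in $[1,2]$. Give the input $x_y=(1,s_y)/\sqrt5$ the label $y$ and a probability proportional to $1/s_y$. Each probability is at most $2/C$. A positive multiple of the matrix with columns $\xi$ and $z$ shows that the data are $(\gamma,\theta)$-separable for some $\gamma>0$.

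Suppose that the second column of $W$ is zero. Then all inputs have the same score vector $z_0$. The second column of the expected update is proportional to
$$\sum_y\frac1{s_y}\,s_y\,g(z_0,y)=0.$$
The projection preserves a zero column. So every iterate, and every average of iterates, is a constant classifier, with error at least $1-2/C\ge1/3$. For $B\ge\gamma^{-1}\log(10C)$, a bounded symmetric faithful rule would contradict Proposition 3.3 with $\kappa=1$ and $\epsilon\le1/5$.

*c)* Let $s_k=1+(k-1)/(C-1)$. Use inputs $(1,s)/\sqrt5$ and target scores proportional to $2ss_k-s_k^2$. The point $s=s_k$ has label $k$ and relative margin at least $(C-1)^{-2}$. The point $s=-1$ has label $1$ and relative margin at least $4/(5(C-1))\ge(C-1)^{-2}$.

Give $s=-1$ weight $1$ and noise rate $p=1/2$. Give $s_1$ weight $\frac12+\frac1{2C}$, and give $s_k$ weight $1/(2Cs_k)$ for $k\ge2$, all without noise. Normalize the weights. Then $\mathbb E[s\,\mathbf 1\{\tilde y=k\}]=0$ for every $k$. As in b), the second column of $W$ stays zero, now for an arbitrary rule.

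Before normalization, the total weight is at most $2$. Class $1$ has weight at least $3/2$, and the other classes together have weight at least $(C-1)/(4C)\ge1/6$. Every constant classifier therefore has error at least $1/12$. $\blacksquare$

**Proof of Lemma 6.2:** Put $r=\gamma^{1/(2q)}$ and
$$Q(u)=\prod_{i=1}^q\Big(\frac{u+r^{2i-1}}2\Big)^2.$$
This polynomial is nonnegative, and the absolute values of its coefficients sum to at most $1$. For $u\in[\gamma,1]=[r^{2q},1]$, some $i$ has $u/r^{2i-1}\in[r,1/r]$. That factor contributes at most $((1-r)/(1+r))^2\le e^{-4r}$ to $Q(-u)/Q(u)$, and every other factor contributes at most $1$. So
$$Q(-u)\le e^{-4r}Q(u)\quad\text{and}\quad Q(u)\ge\gamma^{2q}\qquad\text{for }u\in[\gamma,1].\tag{10}$$

Fix $s$ and an input $x$ that satisfies the margin condition. Write $y=f(x)$ and $\ell_{jk}=\ell_{jk}(x)$, so that $|\ell_{jk}|\le1$ and $\ell_{yk}\ge\gamma$. We build a combination of the vectors $J_\iota(s)$ in three steps.

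*Step 1: progress on one inner class.* Let $\zeta=\gamma^{4q}/9$. We construct $U$ with
$$U_y\ge\zeta\,\mathbf 1\{y=m\}.\tag{11}$$
In each case, $U$ vanishes outside the classes recorded in the type.

In Case 0, take $U=P\,J_{amb}$, where
$$P=Q(\ell_{am})Q(\ell_{mb})+Q(\ell_{ma})Q(\ell_{bm})-Q(\ell_{ma})Q(\ell_{mb}).$$
If $y=a$, the first product is at least the third by (10). If $y=b$, the second is. In both situations $P\ge0$, so $U_y\ge0$. Here $r\ge1/2$, so $e^{-4r}<1/4$. If $y=m$, it follows that
$$U_m=-P\ge\tfrac12Q(\ell_{ma})Q(\ell_{mb})\ge\zeta.$$

In Case 1, take
$$U=\ell_{am}J_{amj}+\frac\gamma8\,\ell_{bj}J_{ajb}.$$
The coefficient $\rho$ of $J_{amj}$ is at most $\gamma^2/8$. There are four labels to check:

- If $y=a$, then $U_a\ge(1-\rho)\gamma-\gamma/8\ge0$.
- If $y=b$, then $U_b=\gamma\pi_j\ell_{bj}/8\ge0$.
- If $y=j$, then $U_j\ge-\rho+\gamma^2/8\ge0$.
- If $y=m$, then $U_m=\ell_{ma}\ge\gamma$.

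Case 2 is the same with $a$ and $b$ exchanged.

In Case 3, the first condition in (4) holds, so there are at least two inner classes. As Cases 1 and 2 fail, every inner $\pi_k$ lies in $(0,1)$. For the same reason, the $C-2$ numbers $\log(\pi_k/(1-\pi_k))$ lie in an interval of length $2\log(8/\gamma^2)$. The closest two differ by at most
$$\frac{2\log(8/\gamma^2)}{C-3}\le2r.$$
The ratios $\rho=\pi_m/\pi_j$ and $\rho'=(1-\pi_j)/(1-\pi_m)$ are at most $1$ and have product at least $e^{-2r}$, so each is at least $e^{-2r}$. Take
$$U=Q(\ell_{jm})J_{amj}+Q(\ell_{mj})J_{bjm}.$$
Then $U_a,U_b\ge0$, and
$$U_j=\rho\,Q(\ell_{jm})-Q(-\ell_{jm}),\qquad U_m=\rho'\,Q(\ell_{mj})-Q(-\ell_{mj}).$$
For $y\in\{j,m\}$, inequality (10) gives $U_y\ge(e^{-2r}-e^{-4r})\gamma^{2q}\ge r\gamma^{2q}/9\ge\zeta$. This proves (11).

*Step 2: progress on every inner class.* Put
$$U'=\frac{2C}\zeta\,U+\sum_{k\text{ inner},\,k\ne m}\big(\ell_{ak}J_{akm}+\ell_{bk}J_{bkm}\big).$$
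If $y\in\{a,b\}$, every term has a nonnegative $y$-coordinate. If $y$ is inner and $y\ne m$, at least one of $J_{aym}$ and $J_{bym}$ is nonzero, and each nonzero one contributes at least $\gamma$. If $y=m$, then $U'_m\ge2C-2(C-3)=6$. So $U'_y\ge0$ always, and $U'_y\ge\gamma$ when $y$ is inner.

*Step 3: the extreme classes.* Put
$$V=\frac3\gamma\,U'+2\sum_{k\text{ inner}}J_{akb}.$$
If $y$ is inner, then $V_y\ge3-2=1$. If $y=b$, then $V_b\ge2\sum_{k\text{ inner}}\pi_k\ge0$. If moreover $\hat y(s)=a$, then $-s_a\ge s_b$. Since the scores sum to zero,
$$\sum_{k\text{ inner}}\pi_k=\frac{-Cs_a}{s_b-s_a}-1\ge\frac C2-1\ge\frac12,$$
so $V_b\ge1$. The case $y=a$ is symmetric, with $1-\pi_k$ in place of $\pi_k$. Thus $V_y\ge\mathbf 1\{\hat y(s)\ne y\}$.

*The norm.* We have written $V=\sum_\iota P_\iota J_\iota(s)$, where the $P_\iota$ are polynomials of degree at most $4q$ in the linear forms $\ell_{jk}$. They depend on $s$ only through its type. For one type, the absolute values of all their coefficients sum to at most
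$$\frac3\gamma\Big(\frac{6C}\zeta+2C\Big)+2C\le170\,C\gamma^{-4q-1}.$$
A product of $i$ linear forms of norm at most $1$ is a linear form of norm at most $1$ in $x^{\otimes i}$. Hence $V=\Phi(x,s)\Theta^*$ for a fixed $\Theta^*$ with
$$\|\Theta^*\|\le\sqrt{3C^4}\cdot170\,C\gamma^{-4q-1}\le\Lambda.\qquad\blacksquare$$

**Proof of Theorem 6.3:** We have $\|\Psi(x)\|^2\le4q+1$ and $\|J_\iota\|^2\le2$, and there are at most $C^3$ triples. So the operator norm satisfies $\|\Phi(x,s)\|^2\le H$.

Taking expectations over a fresh noisy example, define
$$F_t=\mathbb E\big[s_t(x)_{\tilde y}\big]\in[-1,1],\qquad G_t=\mathbb E\big[\Phi(x,s_t(x))^{\top}e_{\tilde y}\big].$$
The entries of $\Phi(x,s)\Theta^*$ sum to zero, so uniformly redrawn labels contribute nothing to $\langle G_t,\Theta^*\rangle$. By Lemma 6.2,
$$\Lambda\|G_t\|\ge\langle G_t,\Theta^*\rangle=\mathbb E\Big[(1-p(x))\big(\Phi(x,s_t(x))\Theta^*\big)_{f(x)}\Big]\ge\kappa\Pr\big(\hat y(s_t(x))\ne f(x)\big).\tag{12}$$

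The increment $v=\Phi(x,s)\Theta_t$ is orthogonal to $s$ and has norm at most $\eta H$. Normalizing $s+v$ therefore moves it by $\sqrt{1+\|v\|^2}-1\le\eta^2H^2/2$. It follows that
$$F_{t+1}\ge F_t+\langle G_t,\Theta_t\rangle-\eta^2H^2/2.$$
Given the past, $\Theta_t$ has mean $\eta G_t$. Taking expectations and summing over $t$,
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2\le\frac2{\eta T}+\frac{\eta H^2}2=\frac{2H}{\sqrt T}.$$
By (12) and Jensen's inequality, the expected clean error is at most $(\Lambda/\kappa)\sqrt{2H}\,T^{-1/4}\le\epsilon$.

Evaluating one layer requires one kernel value, one type and at most $C^3$ sparse vectors. This takes $O(C^3+d+q)$ operations. Step $t$ evaluates fewer than $T$ layers at $x_t$. $\blacksquare$

**Proof of Corollary 6.4:** Take $q=\lceil1/\delta\rceil$. There is $\gamma_0\in(0,1)$, depending only on $\delta$, such that
$$\gamma^{-\delta}\ge3+\gamma^{-\delta/2}\log(8/\gamma^2)\qquad\text{for all }\gamma\le\gamma_0.$$
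For these $\gamma$, the first condition in (4) holds. For $\gamma>\gamma_0$, the second holds with $q=\lceil\log_4(1/\gamma_0)\rceil$. In both cases $q$ is bounded in terms of $\delta$, and Theorem 6.3 gives polynomial time. For general $C\ge3$, take $q=\lceil\log_4(2/\gamma)\rceil$. $\blacksquare$
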